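# Maximum Noise Level in Black-Box Optimization when the Noise Depends on the Function Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex function of smoothness order $\beta>2$ from values $\tilde f=f(x)+\xi$ with noise level $\Delta$. If the noise is independent of the query, batching offsets any $\Delta$. If it may depend on the query point, accuracy $\varepsilon$ requires $\Delta\lesssim\varepsilon^{\beta/(2(\beta-1))}$. We ask what happens when the noise depends on the query only through the value $f(x)$, as it does under rounding or tampering with the answers. We prove that for small $\varepsilon$ the maximum noise level is then $\Theta\big(\mu(\mu\varepsilon/L_\beta^2)^{1/(\beta-1)}\big)$, with constants that depend only on $\beta$. For a fixed condition number, such noise costs the same leading number of oracle calls as independent Gaussian noise over the whole range between the two thresholds. For rounded values, $\tilde O(d)$ calls suffice even at the maximum level. The main tool is a kernel approximation whose nodes follow the midpoints of the level chords of $f$.

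## 1 Introduction

We consider the problem

$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is accessible only through noisy values. Lobanov [1] judges gradient-free methods for (1) by the number of iterations $N$, the number of oracle calls $T$, and the maximum noise level $\Delta$. For highly smooth strongly convex functions, he finds that overbatching raises the admissible $\Delta$ without limit, as the square root of the batch size. His method uses the Kernel approximation

$$\frac{d}{2h}\big(f(x+hre)+\xi_1-f(x-hre)-\xi_2\big)K(r)\,e,\tag{2}$$

with $e$ uniform on the unit sphere, $r$ uniform on $[-1,1]$, and noise independent of $(e,r)$.

He also gives three reasons to care about the noise level. In their most direct form, all three violate this independence.

- a) *Resource saving.* The value is stored or transmitted with few digits.
- b) *Attacks.* Someone intercepts the answer, reads it and alters it.
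- c) *Confidentiality.* The owner of $f$ discloses only a grade, or a randomized version of the value.

In each case the noise depends on the query, but only through the number $f(x)$. Existing guarantees must treat such noise as fully adversarial. This raises a question.

> **How noisy can the objective be if the noise sees the value but not the point?**

The answer is polynomially larger than the adversarial level. The error floor has order $\Delta^{\beta-1}$, whereas the adversarial floor has order $\Delta^{2-2/\beta}$. In particular, for $\beta>3$ the minimizer can be found with more correct digits than the function values have.

The reason is that such noise cannot distinguish two points with equal values. If we query a random end of a level chord, the noise cancels on average. We therefore learn the midpoints of the level chords and the derivative together.

### 1.1 Main Assumptions and Notations

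Fix $\beta>2$ and put $l=\lceil\beta\rceil-1$. Derivatives are measured in the multilinear operator norm.

**Assumption 1 (Higher order smoothness).** $f\in C^l(\mathbb R^d)$ and $\|D^lf(x)-D^lf(y)\|\le L_\beta\|x-y\|^{\beta-l}$ for all $x,y$.

**Assumption 2 (Strong convexity).** $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and the minimizer satisfies $\|x^*\|\le R$.

This is the class studied in [5]. The *history* of an oracle call consists of all earlier queries, answers and random choices of the algorithm. To form a query, the algorithm may draw fresh random variables. These join the history once the call is answered.

**Definition 1 (Value-dependent oracle).** At a query $x$ the oracle returns $\tilde f=f(x)+\xi$. Given the history and the fresh variables, $\xi$ is drawn from a law that depends measurably on the history and on the number $f(x)$ only. Each such law has second moment at most $\Delta^2$.

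The oracle is *monotone* if $\tilde f=\psi(f(x))$ for a fixed nondecreasing $\psi$ with $|\psi(u)-u|\le\Delta$.

The algorithm knows $\beta,L_\beta,\mu,L,R,\Delta$. It does not know the rule that selects the laws, and this rule may be tailored to $f$ and to the algorithm. The noise need not be centered, stationary, or continuous in the value.

Definition 1 includes the noise of [1] whenever its moment bound holds conditionally on the history. Rounding, $\psi(u)=\Delta\lfloor u/\Delta\rfloor$, is a monotone oracle. Errors that accumulate inside the computation of $f$ may depend on $x$ itself, and are not covered.

Let $\Delta_{\max}(\varepsilon,T)$ be the supremum of the levels at which some algorithm with at most $T$ calls achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for all admissible functions and oracles. Put $\Delta_{\max}(\varepsilon)=\sup_T\Delta_{\max}(\varepsilon,T)$.

**Notation.** The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\beta$. We write

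$$\kappa=\frac L\mu,\qquad \nu=\min\{1,\beta-2\},\qquad H=\Big(\frac L{L_\beta}\Big)^{\frac1{\beta-2}},\qquad h_\varepsilon=\Big(\frac{\sqrt{\mu\varepsilon}}{L_\beta}\Big)^{\frac1{\beta-1}},$$

$$\Delta_{\rm adv}=L_\beta h_\varepsilon^\beta=\sqrt{\mu\varepsilon}\,h_\varepsilon,\qquad \Delta_{\rm val}=\mu h_\varepsilon^2 .$$

**Assumption 3 (Small target error).** $\varepsilon\le c\mu R^2$ and $(h_\varepsilon/H)^\nu\le c\kappa^{-2}$ for a sufficiently small $c$.

This restriction does not involve the dimension.

### 1.2 Related Works and Our Contributions

**Table 1.** Noise levels and oracle calls for fixed $\beta,L_\beta,\mu,L,R$.

| Reference | Noise sees | Maximum noise level | Oracle calls |
|---|---|---|---|
| [1, 4, 5, 6] | nothing of the query | unlimited | $d^2\Delta^2\varepsilon^{-\frac\beta{\beta-1}}$ (leading term) |
| [5] | the point | between $d^{-1/2}\varepsilon^{\frac\beta{2(\beta-1)}}$ and $\varepsilon^{\frac\beta{2(\beta-1)}}$ | $\tilde O(d)$ at the lower end |
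| **This work** | the value | $\asymp\varepsilon^{\frac1{\beta-1}}$ | $d^2\big(1+\Delta^2\varepsilon^{-\frac\beta{\beta-1}}\big)+\tilde O(d)$ |
| **This work** | the value (monotone) | $\asymp\varepsilon^{\frac1{\beta-1}}$ | $\tilde O(d)$ |

Kernel approximations under non-centered noise go back to Polyak and Tsybakov [2]. The kernel approach was developed in [3, 4] and accelerated in [1]. Loginov et al. [5] and Zhang et al. [6] showed that the number of calls in the first row is minimax optimal.

For errors that depend on the query, see Risteski and Li [7] and, for our class, Loginov et al. [5, Theorem 1(c)]. The latter tolerate bounded adversarial errors of size $c\Delta_{\rm adv}/\sqrt d$. They also show that for small $\varepsilon$ no method tolerates more than $C\Delta_{\rm adv}\min\{1,\sqrt{\log(4T)/d}\}$. Their model allows Lipschitz systematic errors as well, but rounding errors are discontinuous. So $c\Delta_{\rm adv}/\sqrt d$ is the best guarantee we know for rounded values.

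Comparison methods [8, 9] are unaffected by strictly increasing distortions, which create neither ties nor reversals. Link-free regression [10] recovers the direction of a *linear* function under an unknown distortion. Locating an extremum by extrapolating chord midpoints is an old graphical device, known in variable-star astronomy as Pogson's method of bisected chords. We take the use of the Poincaré inequality from [4], random frames with growing batches from [5], and the radial bump in the lower bounds from [6]. To our knowledge, the maximum noise level under Definition 1 has not been studied.

**Our contributions** are as follows.

- We show that $\Delta_{\max}(\varepsilon)\asymp\Delta_{\rm val}$, with constants independent of $d$ and $\kappa\ge3$. Rounding is already the worst case.
- We show that the bias of (2) stops improving beyond $\beta=3$ under this noise, and we construct an approximation that uses every order of smoothness.
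- We find where overbatching stops helping: $\Delta_{\max}(\varepsilon,T)$ equals $\min\{\Delta_{\rm adv}\sqrt T/d,\ \Delta_{\rm val}\}$ within a factor $C\kappa^{1/6}$, above an explicit budget.
- For monotone oracles we reach the maximum level with a number of calls nearly linear in $d$ and polylogarithmic in $1/\varepsilon$.

**Paper Organization.** Section 2 gives the first-order base method. Section 3 constructs the approximation and proves the main results. Section 4 concludes. The remaining proofs are in the Appendix.

## 2 First-Order Algorithm as a Base

### 2.1 Statement of the Problem

Value-dependent noise can turn part of a statistical error into bias. The base method must therefore accept estimates of the following kind.

**Assumption 4 (Inexact gradient).** There are constants $\vartheta\in(0,1/3]$ and $\delta,v_k\ge0$ such that, conditionally on the past, the estimate $\mathbf g_k$ at $y_k$ satisfies

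$$\|\mathbb E\mathbf g_k-\nabla f(y_k)\|^2\le\vartheta^2\big(\|\nabla f(y_k)\|^2+v_k\big)+\delta^2,$$

$$\mathbb E\|\mathbf g_k-\nabla f(y_k)\|^2\le\vartheta^2\|\nabla f(y_k)\|^2+v_k+\delta^2 .$$

### 2.2 The Accelerated Method

Let $q=\min\{(2\kappa)^{-1/2},(8\kappa\vartheta^2)^{-1}\}$ and $x_0=z_0=0$. We use Nesterov's scheme [11]:

$$y_k=\frac{x_k+qz_k}{1+q},\qquad x_{k+1}=y_k-\frac{\mathbf g_k}L,\qquad z_{k+1}=(1-q)z_k+qy_k-\frac q\mu\mathbf g_k.\tag{3}$$

**Theorem 1.** Under Assumptions 2 and 4,

$$\mathbb Ef(x_N)-f^*\le\Big(1-\frac q2\Big)^NLR^2+\frac2L\sum_{k=0}^{N-1}\Big(1-\frac q2\Big)^{N-1-k}v_k+\frac{6\delta^2}\mu .$$

The proof in Appendix B is a standard Lyapunov argument; see [5, 12] for related statements. We do not use [1, Theorem 1], because its bias term of order $\delta^2/\sqrt{\mu L}$ is too small when $L\gg\mu$. A constant bias of norm $\delta$ on $f=\frac\mu2\|x\|^2$ already leaves the error $\delta^2/(2\mu)$.

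## 3 Zero-Order Accelerated Method with a Bent Kernel

We first explain why (2) has to be changed. The proof is in Appendix C.

**Proposition 1.** Let $d=1$, and let $K$ be bounded with $\mathbb E[rK(r)]=1$. Let $f\in C^\infty$ satisfy Assumption 2, with $f(0)=f'(0)=0$ and $f'''(0)\ne0$. There is $c_{K,f}>0$ such that, for all small $h$ and all $\Delta$, some value-dependent oracle gives (2) a bias of at least $c_{K,f}\Delta$ at the minimizer.

For any fixed kernel, a bias of order $\sqrt\varepsilon$ thus requires $\Delta\lesssim\sqrt\varepsilon$. This is below $\Delta_{\rm val}$ when $\beta>3$.

**Restriction to a line.** Fix $x$ and a radius $h$, and put $t=h/H$. Lemmas 1–4 assume that, for a sufficiently small $c$,

$$t^\nu\le c\kappa^{-2},\qquad \Delta\le c\mu h^2.\tag{4}$$

Then $\theta:=\Delta/(\mu h^2)+\kappa t^\nu\le2c$. For a unit vector $e$, set

$$\lambda=\langle\nabla^2f(x)e,e\rangle,\qquad a=\frac{\langle\nabla f(x),e\rangle}{\lambda h},$$

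and write

$$g(s):=f(x+hse)=f(x)+\lambda h^2G(s),\qquad G(s)=as+\frac{s^2}2+\Gamma(s).$$

We denote the answer to a call at $x+hse$ by $\tilde g(s)$. We have $\Gamma(0)=\Gamma'(0)=0$, and Appendix A.1 gives

$$\lambda|\Gamma''|\le CLt^\nu\le C\theta\mu\ \text{ on }[-3,3],\qquad\text{so}\qquad\|\Gamma\|_{C^2[-3,3]}\le C\theta.\tag{5}$$

Let $p(w)=6(w-1)(2-w)$, a probability density on $[1,2]$. Let $V$ be the space of even polynomials of degree at most $2l$, with the norm $\|\cdot\|$ of $L^2(p)$. All norms on $V$ are equivalent, with constants that depend only on $\beta$.

Let $\Pi$ be the orthogonal projection onto $V$, and let $K_w\in V$ be its reproducing kernel, so that $\Pi u=\int_1^2u(w)K_w\,p(w)\,dw$. Put

$$\mathcal M=\{m\in V:\ m(0)=0,\ \|m\|\le c_1\},$$

where $c_1$ is small enough that $|m|,|m'|,|m''|\le1/10$ on $[0,2]$ for all $m\in\mathcal M$. We also write $\|u\|_W^2=\int_1^2(u^2+u'^2)\,dw$.

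The slope of the chord with midpoint $m(w)$ and half-width $w\in[1,2]$ is

$$S_mu(w)=\frac{u(m(w)+w)-u(m(w)-w)}{2w}.$$

Note that $S_mG=a+m+S_m\Gamma$. The first lemma, proved in Appendix C, gives a polynomial midline whose chords all have slope close to $a$.

**Lemma 1 (Midline).** For each $e$ there is $m^*\in\mathcal M$, continuous in $e$, with the following property. If $b=\|m^*+S_{m^*}\Gamma\|_W$ and $e$ is uniform on the sphere, then

$$\mathbb E(\lambda b)^2\le\frac{CL_\beta^2h^{2\beta-4}}d,\qquad\mathbb E(\lambda\|m^*\|)^2\le\frac{CL^2}d .$$

By (5) and Appendix A.3, every $m\in\mathcal M$ therefore satisfies

$$\|S_mG-a-(m-m^*)\|_W\le b+C\theta\|m-m^*\|.\tag{6}$$

The second lemma is the key step. It bounds the effect of the noise by how far the chords are from level, with no regularity assumption on the noise.

**Lemma 2 (Effect of the noise).** For every Borel $\psi:\mathbb R\to[-\Delta,\Delta]$ and every $m\in\mathcal M$,

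$$\|\Pi S_m(\psi\circ g)\|\le C\Delta\big(|a|+\|m-m^*\|+b\big).$$

*Proof.* The left side is at most $\Delta$, so we may assume $|a|\le1/10$. After an affine change of the argument of $\psi$, we may replace $g$ by $G$.

Put $u_\pm(w)=G(m(w)\pm w)$. We must bound

$$I=\int_1^2\chi\,[\psi(u_+)-\psi(u_-)]\,dw,\qquad\chi=\frac{\phi\,p}{2w},$$

for $\phi\in V$ with $\|\phi\|=1$. Here $\|\chi\|_{C^1}\le C$ and $\chi(1)=\chi(2)=0$.

By (5), $u_\pm'=\pm G'(m\pm w)(1\pm m')\ge1/2$ and $|u_\pm''|\le C$. The same bounds hold for $u_\alpha=u_-+\alpha(u_+-u_-)$ with $\alpha\in[0,1]$. For smooth $\psi$, integration by parts gives

$$I=\int_0^1\!\!\int_1^2\frac{\chi\,(u_+-u_-)}{u_\alpha'}\,(\psi\circ u_\alpha)'\,dw\,d\alpha=-\int_0^1\!\!\int_1^2\Big(\frac{\chi\,(u_+-u_-)}{u_\alpha'}\Big)'\psi(u_\alpha)\,dw\,d\alpha .$$

Hence $|I|\le C\Delta\|u_+-u_-\|_W$. This bound extends to Borel $\psi$ by mollification and dominated convergence, because $u_\pm$ are bi-Lipschitz. Finally $u_+-u_-=2wS_mG$, and (6) finishes the proof. ∎

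The midline $m^*$ is unknown, and the noise also corrupts our estimates of it. By Lemma 2, however, the part of this corruption caused by a wrong midline is only $O(\theta)$ times the current midline error. So the following iteration contracts. The polynomial $P$ serves only to reduce variance.

> **Algorithm 1. Bent Kernel Approximation**
>
> **Input:** point $x$, radius $h$, batch size $B$. Put $J=1+\lceil\beta\log_2(1/t)\rceil$ and $B_j=\lceil2^{j-J}B\rceil$.
>
> Draw a uniformly random orthonormal basis. For each of its vectors $e$, call the oracle at $l+1$ equally spaced points $s\in[-1,1]$. Let $P$ be the polynomial of degree at most $l$ through the answers. Set $m_1=0$, and for $j=1,\dots,J$ do the following.
>
> 1. For $i=1,\dots,B_j$, draw a fresh $w_i\sim p$ and a fresh uniform sign $\sigma_i$. Call the oracle at $s_i=m_j(w_i)+\sigma_iw_i$.
> 2. Form the polynomial
> $$\Phi_j=\frac1{h^2}\Big[\Pi S_{m_j}P+\frac1{B_j}\sum_{i=1}^{B_j}\frac{\sigma_i}{w_i}\big(\tilde g(s_i)-P(s_i)\big)K_{w_i}\Big]\in V.$$
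> 3. With three new calls, set $\lambda_j=\max\{\mu,\ (\tilde g(1)-2\tilde g(0)+\tilde g(-1))/h^2\}$.
> 4. Let $m_{j+1}$ be the projection of $m_j-(\Phi_j-\Phi_j(0))/\lambda_j$ onto $\mathcal M$.
>
> **Return:** $\mathbf g=\sum_eh\,\Phi_J(0)\,e$.

Only one end of each chord is queried. An oracle with memory could otherwise recognize the second end and repeat its first answer. The algorithm makes at most $Cd(B+J)$ calls, in $O(J)$ sequential rounds.

**Lemma 3 (Bias and second moment).** Let $\bar\Delta=\Delta+L_\beta h^\beta$. For every value-dependent oracle, Algorithm 1 satisfies Assumption 4 with

$$\vartheta=C\theta,\qquad\delta=CL_\beta h^{\beta-1},\qquad v=\frac{Cd\bar\Delta^2}{h^2B}.$$

*Proof.* Condition on the history before the algorithm starts. Let $\mathbb E'$ denote expectation given, in addition, the basis. Fix a basis vector $e$.

*One step.* Interpolation reproduces the Taylor polynomial of $g$ of degree $l$. Therefore $\mathbb E'\sup_{[-3,3]}|g-P|^2\le C\bar\Delta^2$.

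Consider call $i$ of Step 1. Let $\psi_i(u)$ be the mean of the noise law for the history of this call and the value $u$, so that $|\psi_i|\le\Delta$. Given the history, the $i$-th summand of Step 2 has mean

$$\Pi S_{m_j}(g-P)+\Pi S_{m_j}(\psi_i\circ g).$$

Hence

$$\Phi_j=\lambda\Pi S_{m_j}G+\frac1{h^2B_j}\sum_i\Pi S_{m_j}(\psi_i\circ g)+\Xi_j,$$

where $\Xi_j$ is an average of martingale differences. It satisfies

$$\mathbb E'\Xi_j=0,\qquad\mathbb E'\|\Xi_j\|^2\le\frac{C\bar\Delta^2}{h^4B_j}.\tag{7}$$

Put $D_j=\lambda\|m_j-m^*\|$. By (6), Lemma 2 and $\Delta/h^2\le\theta\lambda$, we have almost surely

$$\Phi_j=\lambda(a+m_j-m^*)+U_j+\Xi_j,\qquad\|U_j\|\le C(\theta\lambda|a|+\theta D_j+\lambda b).\tag{8}$$

*Contraction.* We have $m_j(0)=m^*(0)=0$, and projection onto $\mathcal M$ does not increase the distance to $m^*$. So (8) gives

$$D_{j+1}\le\Big|1-\frac\lambda{\lambda_j}\Big|D_j+C\frac\lambda{\lambda_j}\|U_j+\Xi_j\|.$$

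Also $|1-\lambda/\lambda_j|\le|\lambda_j-\lambda|/\mu$. Given everything before Step 3, the second moment of this quantity is at most $C\theta^2$, by (5) and Definition 1. The conditional second moment of $\lambda/\lambda_j$ is then at most $4$. For small $\theta$ it follows that

$$\mathbb E'D_{j+1}^2\le\frac14\mathbb E'D_j^2+C\Big(\theta^2\lambda^2a^2+\lambda^2b^2+\frac{2^{J-j}\bar\Delta^2}{h^4B}\Big).$$

Since $4^{1-J}\le t^{2\beta}$, iterating yields

$$\mathbb E'D_J^2\le t^{2\beta}\lambda^2\|m^*\|^2+C\Big(\theta^2\lambda^2a^2+\lambda^2b^2+\frac{\bar\Delta^2}{h^4B}\Big).\tag{9}$$

*Summation over the basis.* Evaluating (8) at $0$ gives

$$\mathbf g-\nabla f(x)=\sum_ehU_J(0)\,e+\sum_eh\,\Xi_J(0)\,e .$$

By (7), the second sum is centered and has second moment at most $Cd\bar\Delta^2/(h^2B)$.

For the first sum we use $\sum_eh^2\lambda^2a^2=\|\nabla f(x)\|^2$ and $Lt^\beta\le Lt^{\beta-2}=L_\beta h^{\beta-2}$. Each basis vector is uniform on the sphere, so (8), (9) and Lemma 1 give

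$$\mathbb E\Big\|\sum_ehU_J(0)\,e\Big\|^2\le C\Big(\theta^2\|\nabla f(x)\|^2+\theta^2\frac{d\bar\Delta^2}{h^2B}+L_\beta^2h^{2\beta-2}\Big).$$

Jensen's inequality gives the bias bound. Adding the second sum gives the second-moment bound. ∎

**Monotone oracles.** For these, bisection can replace averaging.

**Lemma 4.** For a monotone oracle, $Cd\log(d/t)$ calls give an estimate satisfying Assumption 4 with $\vartheta=C\theta$, $\delta=CL_\beta h^{\beta-1}$ and $v=0$.

*Proof.* Draw a uniformly random orthonormal basis and put $\zeta=t^{\beta-2}/\sqrt d$. On each line we will estimate $\langle\nabla f(x),e\rangle=h\lambda a$ with error at most $Ch\lambda(\theta|a|+b+\zeta)$. Summing the squared errors and using Lemma 1 then proves the claim.

Three calls give, by (5),

$$\hat\lambda=\frac{\tilde g(1)-2\tilde g(0)+\tilde g(-1)}{h^2}=\lambda(1+O(\theta)),\qquad\hat a=\frac{\tilde g(1)-\tilde g(-1)}{2\hat\lambda h^2}=\frac\lambda{\hat\lambda}(a+O(\theta)).$$

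Fix a small constant $c_2$, and take $c$ in (4) much smaller than $c_2$. If $|\hat a|>c_2$, then $|a|\ge c_2/2$. In this case the estimate $h\hat\lambda\hat a$ has error $O(h\lambda\theta)=O(h\lambda\theta|a|)$.

Otherwise $|a|\le2c_2$. For $i=0,\dots,l$, put

$$r_i=\frac54+\frac i{2l},\qquad I_i=\{s:\tilde g(s)\le\tilde g(r_i)\}.$$

By monotonicity, $I_i$ is an open or closed sublevel set of $g$. So it is an interval, and $g$ takes the same value at both ends. This value lies in $[g(r_i),g(r_i)+2\Delta]$.

On $[-3,3]$ we have $G(s)=s^2/2+O(c_2+\theta)$. Hence $0\in I_i\subset(-3,3)$, and the ends of $I_i$ are $\pm r_i+O(c_2+\theta)$. Bisection locates them within $\zeta$ using $C\log(d/t)$ calls.

Let $\bar s_i$ and $w_i$ be the midpoint and half-length of $I_i$, and let $\hat s_i,\hat w_i$ be their computed versions. For small $c_2$, all $w_i$ and $\hat w_i$ lie in $[1,2]$, and the $\hat w_i$ are at least $1/(4l)$ apart. Equality of the values at the ends, and the bound $\sup|u|\le C\|u\|_W$, give respectively

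$$a+\bar s_i+\tfrac12\!\int_{-1}^1\!\Gamma'(\bar s_i+uw_i)\,du=0,\qquad m^*(w_i)+\tfrac12\!\int_{-1}^1\!\Gamma'(m^*(w_i)+uw_i)\,du=O(b).$$

Subtracting and using (5), we get $a+(1+O(\theta))(\bar s_i-m^*(w_i))=O(b)$. Therefore

$$\hat s_i=m^*(\hat w_i)-a+O(\theta|a|+b+\zeta).$$

Let $\hat m\in V$ interpolate the $l+1$ points $(\hat w_i,\hat s_i)$. Since $m^*-a\in V$ and the nodes are separated, $\hat m(0)=-a+O(\theta|a|+b+\zeta)$. The estimate $-h\hat\lambda\hat m(0)$ has the required error. ∎

We can now state the main result.

**Theorem 2.** Let Assumptions 1–3 hold, and let $\eta:=\Delta/\Delta_{\rm val}\le c$. Then method (3), with the approximations above, achieves $\mathbb Ef(x_N)-f^*\le\varepsilon$ after

$$N\le C\big(\sqrt\kappa+\kappa\eta^2\big)\log\frac{LR^2}\varepsilon$$

iterations, using the following number of calls.

*Case 1 (any value-dependent oracle):*

$$T\le C(1+\kappa\eta^4)\,d^2\Big(1+\frac{\Delta^2}{\Delta_{\rm adv}^2}\Big)+CdN\log\frac H{h_\varepsilon}.$$

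*Case 2 (monotone oracle):*

$$T\le CdN\log\frac{dH}{h_\varepsilon}.$$

*Proof.* We make each term in Theorem 1 at most $\varepsilon/3$.

**The third term** fixes the radius. Take $h=c_3h_\varepsilon$, with $c_3\le1$ small enough that $6\delta^2/\mu\le\varepsilon/3$. Assumption 3 and $\eta\le c$ then give (4) and $\vartheta\le1/3$. Moreover $\theta\le C\eta+1/\kappa$, so

$$\frac1q\le C(\sqrt\kappa+\kappa\eta^2).$$

**The first term** fixes $N=\lceil\frac2q\log(3LR^2/\varepsilon)\rceil$. In Case 2 the second term vanishes, and Lemma 4 completes the proof.

**The second term** fixes the batches in Case 1. At iteration $k$, use the smallest batch size $B^{(k)}$ for which Lemma 3 gives

$$v_k\le\frac{qL\varepsilon}{24}\Big(1-\frac q2\Big)^{-(N-1-k)/2}.$$

Since $\sum_{i\ge0}(1-q/2)^{i/2}\le4/q$, the second term is at most $\varepsilon/3$, and

$$\sum_kB^{(k)}\le N+\frac C{q^2\kappa}\cdot\frac{d\bar\Delta^2}{h^2\mu\varepsilon}.$$

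Here $h^2\mu\varepsilon=c_3^2\Delta_{\rm adv}^2$, $\bar\Delta\le\Delta+\Delta_{\rm adv}$, and $1/(q^2\kappa)\le C(1+\kappa\eta^4)$. The bound follows from $T\le Cd\sum_k(B^{(k)}+J)$. ∎

Part (a) of the next theorem shows that the condition $\eta\le c$ cannot be removed. Part (b) is the known Gaussian bound of [5, 6], which we include because the same functions prove it.

**Theorem 3.** Let $L\ge3\mu$, and let Assumption 3 hold.

(a) If the values are rounded with mesh $\Delta\ge C\Delta_{\rm val}$, no algorithm is $\varepsilon$-accurate on the class, whatever its number of calls.

(b) Under independent $\mathcal N(0,\Delta^2)$ noise, every $\varepsilon$-accurate algorithm needs $T\ge cd^2\Delta^2/\Delta_{\rm adv}^2$.

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For unit $u$, the derivatives of $y\mapsto\langle u,y\rangle\chi(\|y\|^2)$ have operator norms bounded independently of $d$, by the chain rule.

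Put $\gamma=5\sqrt{\mu\varepsilon}$, and define $\rho$ by $\gamma=c_4L_\beta\rho^{\beta-1}$ for a small $c_4\le1/2$. Thus $\rho=Ch_\varepsilon$. Assumption 3 gives $L_\beta\rho^{\beta-2}\le\mu$, hence $\gamma\le\mu\rho/2$. Let

$$f_u(x)=\mu\rho^2+\mu\|x\|^2-\gamma\langle u,x\rangle\chi(\|x\|^2/\rho^2).$$

The last term has Hölder constant at most $Cc_4L_\beta\le L_\beta$ and Hessian norm at most $Cc_4\mu\le\mu$. The point $\gamma u/(2\mu)$ is stationary and has norm at most $R$. So $f_u$ is in the class, and this point is its minimizer.

(a) The functions $f_u$ and $f_{-u}$ agree outside the ball of radius $\rho$. Inside it, both take values in $[0,3\mu\rho^2)$. If $\Delta\ge3\mu\rho^2$, their rounded values therefore agree everywhere, and the output has the same law for both. By strong convexity, the two errors at any point add up to at least $\gamma^2/(4\mu)>2\varepsilon$.

(b) Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Flipping $u_i$ changes $f_u(x)$ by at most $2\gamma|x_i|d^{-1/2}\mathbf 1_{\|x\|\le\rho}$. Averaged over $i$, the Kullback–Leibler divergence between the two transcripts is thus at most $2T\gamma^2\rho^2/(d^2\Delta^2)$.

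Suppose this is at most $1/8$. By Pinsker's inequality, the output misses on average at least $3/8$ of the signs of $u$. Its expected error is then at least $3\gamma^2/(64\mu)>\varepsilon$. Since $\gamma\rho=C\Delta_{\rm adv}$, the claim follows. ∎

**Corollary 1.** Let $L\ge3\mu$, and let Assumption 3 hold. Then

$$\boxed{\ c\,\mu\Big(\frac{\mu\varepsilon}{L_\beta^2}\Big)^{\frac1{\beta-1}}\le\Delta_{\max}(\varepsilon)\le C\mu\Big(\frac{\mu\varepsilon}{L_\beta^2}\Big)^{\frac1{\beta-1}}.\ }$$

If moreover $T\ge C\kappa d\big(d+\log\frac{LR^2}\varepsilon\log\frac H{h_\varepsilon}\big)$, then

$$c\kappa^{-1/6}\le\frac{\Delta_{\max}(\varepsilon,T)}{\min\{\Delta_{\rm adv}\sqrt T/d,\ \Delta_{\rm val}\}}\le C.$$

*Proof.* The upper bounds are Theorem 3, and the first lower bound is Theorem 2. For the second, put $X=\Delta_{\rm adv}\sqrt T/(d\Delta_{\rm val})$. By the condition on $T$, Case 1 uses at most $T/2+C(\eta^2+\kappa\eta^6)T/X^2$ calls. This is at most $T$ for $\eta=c\kappa^{-1/6}\min\{X,1\}$. ∎

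So the square-root gain from overbatching found in [1] survives dependence on the value, and it ends at $\Delta_{\rm val}$. For $\Delta_{\rm adv}\le\Delta\le c\kappa^{-1/4}\Delta_{\rm val}$, the first term of Case 1 matches Theorem 3(b) in all parameters, and $N=O(\sqrt\kappa\log(LR^2/\varepsilon))$.

For fixed class parameters, rounding the values to $\frac1{\beta-1}\log_2\frac1\varepsilon$ binary places, up to an additive constant, is necessary and sufficient in every dimension. The adversarial guarantee asks for $\frac\beta{2(\beta-1)}\log_2\frac1\varepsilon+\frac12\log_2d$ places.

## 4 Conclusion

We determined the maximum level of noise that may depend on the history and on the current function value. Its exponent $1/(\beta-1)$ tends to zero as the smoothness grows, while the adversarial exponent never falls below $1/2$. The level is attained by placing the nodes of the kernel approximation around the midpoints of level chords.

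We do not know whether the factor $1+\kappa\eta^4$ is needed close to the threshold, or whether one can avoid the logarithmic number of rounds inside each iteration. We also do not claim that Case 1 is optimal below $\Delta_{\rm adv}$, or that the dependence of Assumption 3 on $\kappa$ is sharp.

# Appendix

## A Auxiliary Facts and Results

### A.1 Intermediate derivatives

For unit $e$, the function $s\mapsto D^2f(x+Hse)[e,e]$ is bounded by $L$. On $[-1,1]$ it differs from its Taylor polynomial of degree $l-2$ by at most $L_\beta H^{\beta-2}=L$. The coefficients of that polynomial are therefore $O(L)$. By polarization,

$$\|D^jf(x)\|\le CLH^{2-j},\qquad2\le j\le l.\tag{10}$$

Consequently $\|\nabla^2f(y)-\nabla^2f(x)\|\le CLt^\nu$ whenever $\|y-x\|\le3h$. For $\beta\le3$ this follows from Assumption 1, and for $\beta>3$ from (10) with $j=3$.

### A.2 Poincaré inequality

If $\phi$ is odd and $\Lambda$-Lipschitz on the unit ball, and $e$ is uniform on the sphere, then

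$$\mathbb E\phi(e)^2\le2\Lambda^2/d.\tag{11}$$

For $d\ge2$ this follows from the spherical Poincaré inequality $\operatorname{Var}\phi(e)\le\Lambda^2/(d-1)$. For $d=1$ it is immediate.

### A.3 Stability of chord slopes

Let $u\in C^2[-3,3]$, and let $m,\tilde m\in C^1[1,2]$ have values and derivatives bounded by $1$. Then

$$\|S_mu-S_{\tilde m}u\|_{C^1[1,2]}\le C\|u\|_{C^2[-3,3]}\|m-\tilde m\|_{C^1[1,2]}.\tag{12}$$

Indeed, $2wS_mu=u(m+w)-u(m-w)$ has derivative $u'(m+w)(1+m')+u'(m-w)(1-m')$. Both expressions are $C\|u\|_{C^2}$-Lipschitz in $(m,m')$.

## B Proof of Theorem 1

Let $\Psi_k=f(x_k)-f^*+\frac\mu2\|z_k-x^*\|^2$, so that $\Psi_0\le LR^2$. Condition on the past and drop the index $k$. In this section write

$$g=\nabla f(y),\qquad\mathbf b=\mathbb E\mathbf g-g,\qquad S=\mathbb E\|\mathbf g-g\|^2,\qquad\bar z=(1-q)z+qy-\frac q\mu g.$$

Convexity of the squared norm and the identity $q(z-y)=y-x$ give

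$$\frac\mu2\|\bar z-x^*\|^2\le\frac{(1-q)\mu}2\|z-x^*\|^2+\frac{q\mu}2\|y-x^*\|^2+(1-q)\langle g,x-y\rangle+q\langle g,x^*-y\rangle+\frac{q^2}{2\mu}\|g\|^2 .$$

Bound the first inner product by convexity of $f$, and the second by strong convexity. Put $A=f(y)-f^*-\|g\|^2/(2L)$, which is nonnegative by smoothness. Since $q^2/(2\mu)\le1/(4L)$,

$$A+\frac\mu2\|\bar z-x^*\|^2\le(1-q)\Psi_k-\frac{\|g\|^2}{4L}.\tag{13}$$

Smoothness also gives $\mathbb Ef(x_{k+1})-f^*\le A+S/(2L)$. Since $z_{k+1}=\bar z-\frac q\mu(\mathbf g-g)$, Young's inequality gives

$$\frac\mu2\mathbb E\|z_{k+1}-x^*\|^2\le\Big(1+\frac q2\Big)\frac\mu2\|\bar z-x^*\|^2+\frac q\mu\|\mathbf b\|^2+\frac S{4L}.$$

Adding these two bounds, and using $A\ge0$ and (13), we obtain

$$\mathbb E\Psi_{k+1}\le\Big(1-\frac q2\Big)\Psi_k-\frac{\|g\|^2}{4L}+\frac q\mu\|\mathbf b\|^2+\frac SL .$$

Now apply Assumption 4. Both $q\vartheta^2/\mu$ and $\vartheta^2/L$ are at most $1/(8L)$, so the total coefficient of $\|g\|^2$ is nonpositive. Also $1/L\le2q/\mu$. Hence

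$$\mathbb E\Psi_{k+1}\le\Big(1-\frac q2\Big)\Psi_k+\frac{2v_k}L+\frac{3q\delta^2}\mu .$$

Iterating proves the theorem. ∎

## C Properties of the Kernel Approximations

### C.1 Proof of Lemma 1

Let $\mathcal R(y)$ be the remainder of the Taylor expansion of $f(x+y)$ of degree $l$. Assumption 1 gives $\|D^i\mathcal R(y)\|\le L_\beta\|y\|^{\beta-i}$ for $i=0,1,2$. Split $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1(s)=\sum_{j=3}^la_js^j,\qquad\lambda a_j=\frac{h^{j-2}}{j!}D^jf(x)[e,\dots,e],\qquad\lambda\Gamma_2(s)=\frac{\mathcal R(hse)}{h^2}.$$

Put $\Lambda=L_\beta h^{\beta-2}=Lt^{\beta-2}$.

*The remainder.* We have $\lambda\|\Gamma_2\|_{C^2[-3,3]}\le C\Lambda$. For fixed $w\in[1,2]$, the quantity

$$\lambda S_0\Gamma_2(w)=\frac{\mathcal R(hwe)-\mathcal R(-hwe)}{2wh^2}$$

and its derivative in $w$ are odd functions of $e$. Both are $C\Lambda$-Lipschitz on the unit ball. By (11),

$$\mathbb E\,\lambda^2\|S_0\Gamma_2\|_W^2\le C\Lambda^2/d.\tag{14}$$

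If $\beta\le3$, then $\Gamma_1=0$, and $m^*=0$ proves the lemma.

*The polynomial part.* Let $\beta>3$ and $\tau=\sqrt t$. By (4), $\kappa\tau\le\sqrt c$. By (10),

$$|a_j|\le C\kappa t^{j-2}\le C\kappa\tau\cdot\tau^{j-2}.$$

For small $c$, it follows that $|\Gamma_1''(s)|\le1/2$ for complex $|s|\le2/\tau$, and that

$$\omega:=\sum_{j\text{ odd}}|a_j|\tau^{2-j}\le\frac12 .$$

For odd $j$, the function $e\mapsto\lambda a_j$ is odd and $CLt^{j-2}$-Lipschitz. Since $\lambda\ge\mu$, (11) gives

$$\mathbb E\omega^2\le C\kappa^2\tau^2/d\le C/d.\tag{15}$$

For complex $|w|\le1/\tau$, consider the map

$$z\mapsto-\frac12\int_{-1}^1\Gamma_1'(z+uw)\,du$$

on the disc $|z|\le1/\tau$. It is $\frac12$-Lipschitz. Its value at $0$ is $-\sum_{j\text{ odd}}a_jw^{j-1}$, of modulus at most $\omega/\tau\le1/(2\tau)$. So it is a contraction of the disc into itself.

Its iterates from $0$ are even polynomials in $w$ that vanish at $w=0$, and they converge uniformly. Their limit $Z$ is therefore even and holomorphic for $|w|<1/\tau$, and

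$$Z(0)=0,\qquad|Z|\le2\omega/\tau,\qquad Z+S_Z\Gamma_1=0\ \text{ on }[1,2].$$

By Cauchy's estimates, the coefficient of $w^k$ in $Z$ has modulus at most $2\omega\tau^{k-1}$. Let $m^*$ be the Taylor polynomial of $Z$ of degree $2l$. Its coefficients are real and continuous in $e$. For $\tau\le1/4$,

$$\|m^*\|_{C^2[0,2]}+\|Z\|_{C^2[0,2]}\le C\omega\tau,\qquad\|Z-m^*\|_{C^1[0,2]}\le C\omega\tau^{2l+1}\le C\omega t^{\beta-2}.$$

In particular, $m^*\in\mathcal M$ for small $c$, and $\lambda\|m^*\|\le CL\omega$.

*Combining the parts.* Write

$$m^*+S_{m^*}\Gamma=(m^*-Z)+(S_{m^*}\Gamma_1-S_Z\Gamma_1)+(S_{m^*}\Gamma_2-S_0\Gamma_2)+S_0\Gamma_2 .$$

Applying (12) to the two middle terms, and using $\lambda\le L$, we get

$$\lambda b\le C\Lambda\omega+\lambda\|S_0\Gamma_2\|_W .$$

The lemma follows from (14) and (15). ∎

### C.2 Proof of Proposition 1

The polynomials $r(1-(1-r^2)^n)$ are combinations of $r^3,r^5,\dots$, and they converge to $r$ uniformly on $[-1,1]$. Since $\mathbb E[rK(r)]=1$, some $k\ge1$ has $\mathbb E[r^{2k+1}K(r)]\ne0$.

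Consider the two value-dependent noises

$$\xi=\pm\Delta\min\{1,|f(x)|/(Lh^2)\}^k .$$

In the rest of this proof, implied constants may depend on $K$ and $f$. For $|r|\le1$, the quantity $U(r)=f(hr)/(Lh^2)$ lies in $[0,1/2]$. It equals $\alpha r^2+\alpha'hr^3+O(h^2)$, with $\alpha>0$ and $\alpha'\ne0$. So the noise shifts the mean of (2) at $x=0$ by

$$\pm\frac\Delta{2h}\mathbb E\big[K(r)\big(U(r)^k-U(-r)^k\big)\big]=\pm\Delta\Big(k\alpha^{k-1}\alpha'\,\mathbb E[r^{2k+1}K(r)]+O(h)\Big).$$

For one of the two signs, the total bias is at least the absolute value of this shift. ∎
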